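# Lattice Polyhedra and Submodular Flows beyond Modular Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Peis reduced lattice polyhedra of modular characteristic to Edmonds-Giles polyhedra, under a further condition that forces the lattice to be distributive. We prove that a lattice polyhedron on a finite lattice is an Edmonds-Giles polyhedron, in the same variables, in each of three cases: the characteristic is modular; the variables are nonnegative and the lattice is distributive; the variables are nonnegative and every nonzero column contains an entry $+1$. The last case includes all packing polyhedra of Hoffman and Schwartz. We also show that no such reduction exists in general. It can fail on a modular lattice with a single non-modular column. Moreover, for every $n$ divisible by four, some covering lattice polytope in $[0,1]^n$ is not an affine image of any Edmonds-Giles polyhedron with at most $2^{n/8}/(2\sqrt n)$ arcs.

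## 1 Introduction

Many min-max theorems of combinatorial optimization say that a linear program

$$\max\{w^Tx \mid Ax\le f\}$$

with a $\{-1,0,1\}$-matrix $A$ has integral primal and dual optimal solutions. Two general sources of such programs are the submodular flows of Edmonds and Giles [1] and the lattice polyhedra of Hoffman and Schwartz [7] and of Gröflin and Hoffman [6]. The first model is contained in the second, and it has a much more developed theory. In this paper we ask how much larger the second model really is.

### 1.1 Lattice polyhedra

Throughout, $(L,\preceq,\wedge,\vee)$ is a finite lattice and $E$ is a finite set. A function $f:L\to\mathbb R$ is *submodular* if $f(i)+f(j)\ge f(i\wedge j)+f(i\vee j)$ for all $i,j\in L$. It is *supermodular* if $-f$ is submodular, and *modular* if it is both.

**Definition 1** [Lattice polyhedron [6]] Let $f:L\to\mathbb R$ be submodular. Let $A=(\chi(i,e))_{i\in L,e\in E}$ be a $\{-1,0,1\}$-matrix such that, for all $i,j,k\in L$ and $e\in E$,

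(C1) $i\prec j\prec k$ and $\chi(i,e)=\chi(k,e)\neq0$ imply $\chi(j,e)=\chi(i,e)$,

(C2) $i\prec j$ implies $\chi(i,e)\chi(j,e)\ge0$,

(C3) $\chi(\cdot,e)$ is supermodular.

For bounds $c\in(\mathbb R\cup\{-\infty\})^E$ and $d\in(\mathbb R\cup\{+\infty\})^E$, the associated *lattice polyhedron* is

$$\mathbb P(A,f)=\{x\in\mathbb R^E\mid Ax\le f,\ c\le x\le d\}.$$

We write $\chi(i)$ for row $i$ of $A$ and call $\chi(\cdot,e)$ the *column* $e$. The pair $(A,L)$ has *modular characteristic* if all columns are modular. The polyhedra of Hoffman and Schwartz have $c\ge0$ and come in two types. In the *packing* type all entries lie in $\{0,1\}$. In the *covering* type, written with $\le$ as above, all entries lie in $\{0,-1\}$.

**Theorem 1 ([6])** *Suppose that $(A,L)$ has modular characteristic or that $c\ge0$. Then the system defining $\mathbb P(A,f)$ is totally dual integral. In particular, the vertices of $\mathbb P(A,f)$ are integral when $f$, $c$ and $d$ are.*

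We shall use the following column-by-column version of this hypothesis:

(S) $c_e\ge0$ for every $e\in E$ whose column is not modular.

Combinatorial algorithms for classes of lattice polyhedra with $\{0,1\}$-matrices were given, for example, in [2] and [10]. The relation to submodular flows was studied by Schrijver [14], whose reduction applies when $L$ is distributive and the characteristic is modular. Fujishige and Peis [5] gave a simpler reduction. They assume modular characteristic together with

$$\chi(i)\ne\chi(j)\quad\text{for every covering pair } i\prec j \text{ of } L, \tag{$*$}$$

and they show that these two assumptions make $L$ distributive. Both reductions therefore concern distributive lattices of modular characteristic. Some particular covering systems on set families, such as those for covering an intersecting supermodular function by arcs, are also known to reduce to submodular flows (see [3], [14]).

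**Our contribution.** We call a column *split* if the rows in which it is nonnegative form the union of a lattice ideal and a lattice filter. Our main result (Theorem 3) states that a lattice polyhedron that satisfies (S) and has only split columns is an Edmonds-Giles polyhedron with arc set $E$. This applies in each of the following cases (Corollary 1):

1. The characteristic is modular. Neither distributivity nor $(*)$ is needed.
2. The lattice is distributive and $c\ge0$. Modular characteristic is not needed.
3. Every nonzero column contains a $+1$ and $c\ge0$. None of the three earlier assumptions is needed. In particular, every packing polyhedron of Hoffman and Schwartz is an Edmonds-Giles polyhedron.

We then show that the hypothesis on the columns cannot be dropped. One non-split column can already destroy the conclusion, and "distributive" cannot be weakened to "modular" in the second case (Theorem 4). For the covering type, even extra arcs and arbitrary affine maps do not give a small representation. In the worst case $2^{\Omega(|E|)}$ arcs are necessary, already for a constant right-hand side (Theorem 5).

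These results are structural. The computational cost of the reduction is discussed at the end of Section 3.

## 2 Preliminaries and Definitions

For a statement $\mathcal S$, let $\mathbf 1[\mathcal S]$ be $1$ if $\mathcal S$ holds and $0$ otherwise. The indicator function of a set $X$ is $\mathbf 1_X$, and $x(X)=\sum_{e\in X}x_e$.

**Lattice ideals, lattice filters, split columns.** A *lattice ideal* is a subset of $L$ that is closed downward and under joins. A *lattice filter* is a subset that is closed upward and under meets. Both may be empty. Their indicator functions are supermodular.

**Definition 2** Column $e$ is *split* if $\{i\in L\mid\chi(i,e)\ge0\}=I\cup F$ for a lattice ideal $I$ and a lattice filter $F$.

**Minimizing over fibres.** We use the following standard fact several times.

**Observation 1** *Let $\pi:R\to R'$ be a homomorphism of finite lattices and let $h$ be submodular on $R$. Then $h'(s)=\min\{h(i)\mid\pi(i)=s\}$ is submodular on the sublattice $\pi(R)$.*

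*Proof* If $i$ and $j$ attain the minima for $s$ and $t$, then $i\wedge j$ and $i\vee j$ lie in the fibres of $s\wedge t$ and $s\vee t$. ∎

When convenient, we extend $h'$ to $R'$ by the value $+\infty$.

**Base polyhedra.** Let $W$ be a finite set, and let $\varphi:2^W\to\mathbb R\cup\{+\infty\}$ be submodular with $\varphi(\emptyset)=\varphi(W)=0$. Its *base polyhedron* is

$$\mathbb B(\varphi)=\{w\in\mathbb R^W\mid w(W)=0,\ w(S)\le\varphi(S)\ \ \forall S\subseteq W\}.$$

It determines $\varphi$, since $\varphi(S)=\sup\{w(S)\mid w\in\mathbb B(\varphi)\}$ for all $S\subseteq W$ (see [4, Section 3]).

**Edmonds-Giles polyhedra.** Let $G=(V,E)$ be a digraph. For $S\subseteq V$ and an arc $e=(u,v)$ put

$$\delta(S,e)=\mathbf 1[u\in S]-\mathbf 1[v\in S],$$

and let $\delta(S)=(\delta(S,e))_{e\in E}$. Let $\mathscr F\subseteq2^V$ be a *ring family*, that is, a family closed under union and intersection, and let $g:\mathscr F\to\mathbb R$ be submodular. Then

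$$\mathbb P_{\rm EG}(G,\mathscr F,g)=\{x\in\mathbb R^E\mid\delta(S)x\le g(S)\ \ \forall S\in\mathscr F,\ c\le x\le d\}$$

is an *Edmonds-Giles polyhedron*. It is integral whenever $g$ and the finite bounds are integral [1]. We do not require $G$ to be connected, since arcs with both bounds zero can always be added.

If the polyhedron is nonempty, we may assume that $\emptyset,V\in\mathscr F$ and $g(\emptyset)=g(V)=0$. Indeed, adding these two sets, or lowering their values to zero, affects neither submodularity nor the polyhedron.

The *tangent cone* of a polyhedron $Q$ at $y\in Q$ is the cone generated by $Q-y$. It is described by the constraints that are tight at $y$, with right-hand sides replaced by zero.

**The reductions of Schrijver and of Fujishige and Peis.** Both reductions identify $L$ with a ring family on its join-irreducible elements. Schrijver [14] locates the arc for $e$ by means of the least and the greatest row in which column $e$ takes a given nonzero value. Fujishige and Peis [5] read the arcs off a maximal chain.

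A non-distributive lattice admits no such identification. We also use Schrijver's two extreme rows, but we replace the isomorphism by a relation between rows and vertex sets. A row may be related to many sets and a set to many rows. This produces additional inequalities, which are valid because of (S).

## 3 Split lattice polyhedra and Edmonds-Giles polyhedra

We first show that many columns are split automatically.

**Theorem 2** *Let $\chi:L\to\{-1,0,1\}$ be a column satisfying (C1)–(C3).*

*(a) If $\chi$ takes the value $1$, then $\chi=\mathbf 1_I+\mathbf 1_F-1$ for a lattice ideal $I$ and a lattice filter $F$.*

*(b) If $\chi$ is modular, then it has such a representation in which $\mathbf 1_I$ and $\mathbf 1_F$ are modular.*

*(c) If $L$ is distributive and $\chi\le0$, then $\chi^{-1}(0)$ is the union of a lattice ideal and a lattice filter.*

*In all three cases the column is split.*

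*Proof* (a) By (C3), the set $\chi^{-1}(1)$ is a sublattice. Let $a$ and $b$ be its least and greatest elements. By (C1) it is the whole interval between $a$ and $b$. Put $I=\{j\mid j\preceq b\}$ and $F=\{j\mid j\succeq a\}$, so that $\chi^{-1}(1)=I\cap F$.

If $j$ lies in exactly one of $I$ and $F$, then $\chi(j)\neq1$, and $\chi(j)\ge0$ by (C2). Hence $\chi(j)=0$. If $j$ lies in neither, then $j\wedge a\notin F$ and $j\vee a\notin I$. Thus

$$\chi(j)+1\le\chi(j\wedge a)+\chi(j\vee a)\le0,$$

and $\chi(j)=-1$.

(b) If $\chi=0$, take $I=L$ and $F=\emptyset$. If $\chi$ takes the value $1$, use (a). The supermodular functions $\mathbf 1_I$ and $\mathbf 1_F$ then have a modular sum, so both are modular.

In the remaining case the same argument applies to $-\chi$. It gives $-\chi=\mathbf 1_{I'}+\mathbf 1_{F'}-1$ with modular indicator functions. By modularity, $I=L\setminus F'$ is a lattice ideal and $F=L\setminus I'$ is a lattice filter, and we have $\chi=\mathbf 1_I+\mathbf 1_F-1$.

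(c) Let $Z=\chi^{-1}(0)$ and $H=\chi^{-1}(-1)$. By (C3), $Z$ is closed under meets and joins. Put

$$I=\{j\mid\text{no }h\in H\text{ satisfies }h\preceq j\},\qquad F=\{j\mid\text{no }h\in H\text{ satisfies }h\succeq j\}.$$

Both sets lie in $Z$, and (C1) gives $I\cup F=Z$. The set $I$ is closed downward. Suppose that $i,j\in I$ and $h\preceq i\vee j$ for some $h\in H$. By distributivity, $h=(h\wedge i)\vee(h\wedge j)$. This is a join of two elements of $I\subseteq Z$, so $h\in Z$, a contradiction. Hence $I$ is a lattice ideal. Dually, $F$ is a lattice filter. ∎

### 3.1 Reduction to Edmonds-Giles polyhedra

Let $\mathbb P(A,f)$ be a lattice polyhedron whose columns are all split. Partition $E$ into the set $E_0$ of modular columns, the set $E_+$ of non-modular columns containing a $1$, and the set $E_-$ of the remaining columns.

For each $e\in E$ fix a lattice ideal $I_e$ and a lattice filter $F_e$. We take them from Theorem 2(b) for $e\in E_0$, from Theorem 2(a) for $e\in E_+$, and from Definition 2 for $e\in E_-$. With $\theta(i,e)=\mathbf 1[i\in I_e]+\mathbf 1[i\in F_e]-1$ we have

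$$\chi(i,e)=\begin{cases}\theta(i,e)&\text{if }e\in E_0\cup E_+,\\ \min\{0,\theta(i,e)\}&\text{if }e\in E_-.\end{cases}\tag{1}$$

**Construction of the auxiliary digraph.** The digraph $G=(V,E)$ is a matching: each $e\in E$ becomes an arc $(u_e,v_e)$ on two vertices of its own. We call $i\in L$ and $S\subseteq V$ *compatible* if the following three conditions hold.

(R1) For every $e\in E$: $u_e\in S$ implies $i\in F_e$, and $v_e\notin S$ implies $i\in I_e$.

(R2) For every $e\in E_0$: the converses of these two implications hold as well.

(R3) For every $e\in E_-$: $u_e\in S$ implies $v_e\in S$.

Let $L(S)$ be the set of all $i\in L$ compatible with $S$. Define

$$\mathscr F=\{S\subseteq V\mid L(S)\ne\emptyset\},\qquad g(S)=\min\{f(i)\mid i\in L(S)\}.\tag{2}$$

**Observation 2** *The compatible pairs form a sublattice of $L\times2^V$. Consequently, $\mathscr F$ is a ring family and $g$ is submodular.*

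*Proof* Let $(i,S)$ and $(j,T)$ be compatible. We check $(i\wedge j,S\cap T)$ and $(i\vee j,S\cup T)$. Condition (R1) follows from four cases.

- If $u_e\in S\cap T$, then $i,j\in F_e$, so $i\wedge j\in F_e$.
- If $v_e\notin S\cap T$, then $i$ or $j$ is in $I_e$, so $i\wedge j\in I_e$.
- If $u_e\in S\cup T$, then $i$ or $j$ is in $F_e$, so $i\vee j\in F_e$.
- If $v_e\notin S\cup T$, then $i,j\in I_e$, so $i\vee j\in I_e$.

For $e\in E_0$, modularity of the indicator functions shows that $L\setminus F_e$ is a lattice ideal and $L\setminus I_e$ is a lattice filter. Condition (R2) says that $v_e\in S$ implies $i\in L\setminus I_e$, and that $u_e\notin S$ implies $i\in L\setminus F_e$. It has the same form as (R1), so the same argument applies. Condition (R3) is preserved by union and intersection.

The second assertion follows from Observation 1, applied to $(i,S)\mapsto S$. ∎

**Observation 3** *(a) If $i$ and $S$ are compatible, then $\delta(S,e)\le\chi(i,e)$ for all $e\in E$, with equality for $e\in E_0$.*

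*(b) Every $i\in L$ is compatible with a set $S_i$ that satisfies $\delta(S_i)=\chi(i)$.*

*Proof* (a) We have $\delta(S,e)=\mathbf 1[u_e\in S]+\mathbf 1[v_e\notin S]-1$. By (R1) this is at most $\theta(i,e)$. By (R2) equality holds for $e\in E_0$, and by (R3) we have $\delta(S,e)\le0$ for $e\in E_-$. Now use (1).

(b) Put $u_e$ into $S_i$ exactly when $i\in F_e$. For $e\in E_0\cup E_+$, put $v_e$ into $S_i$ exactly when $i\notin I_e$. For $e\in E_-$, put $v_e$ into $S_i$ exactly when $i\notin I_e$ or $i\in F_e$. Then (R1)–(R3) hold.

For $e\in E_0\cup E_+$ we get $\delta(S_i,e)=\theta(i,e)$. For $e\in E_-$ we get $\delta(S_i,e)=0$ if $i\in I_e\cup F_e$, and $\delta(S_i,e)=-1$ otherwise. This agrees with (1). ∎

**Theorem 3** *Let $\mathbb P(A,f)$ be a lattice polyhedron that satisfies (S) and whose columns are all split. Then*

$$\mathbb P(A,f)=\mathbb P_{\rm EG}(G,\mathscr F,g),$$

*where $G$ is the matching above, $\mathscr F$ and $g$ are given by (2), and the bounds $c,d$ are unchanged. If $f$ is integral, so is $g$.*

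*Proof* By Observation 2, the right-hand side is an Edmonds-Giles polyhedron.

Let $x\in\mathbb P(A,f)$ and $S\in\mathscr F$, and choose $i\in L(S)$ with $f(i)=g(S)$. By (S), $x_e\ge0$ for all $e\notin E_0$. Observation 3(a) therefore gives

$$\delta(S)x\le\chi(i)x\le f(i)=g(S).$$

Conversely, let $x\in\mathbb P_{\rm EG}(G,\mathscr F,g)$ and $i\in L$. Observation 3(b) gives

$$\chi(i)x=\delta(S_i)x\le g(S_i)\le f(i).$$

Finally, every value of $g$ is a value of $f$. ∎

Theorems 2 and 3 together give the following.

**Corollary 1** *A lattice polyhedron is an Edmonds-Giles polyhedron with arc set $E$ in each of the following cases:*

*(i) $(A,L)$ has modular characteristic;*

*(ii) $L$ is distributive and (S) holds;*

*(iii) every non-modular column contains an entry $+1$ and (S) holds.*

Without any assumption on the columns, a local statement remains true.

**Corollary 2** *Let $\mathbb P(A,f)$ be a lattice polyhedron satisfying (S). Let $x\in\mathbb P(A,f)$ have $x_e>0$ for every non-split column $e$. Then the tangent cone at $x$ is an Edmonds-Giles polyhedron with arc set $E$.*

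*Proof* Let $L^*=\{i\in L\mid\chi(i)x=f(i)\}$. If $L^*$ is empty, the cone is defined by bounds alone and the claim is clear. Otherwise, for $i,j\in L^*$, conditions (C3) and (S) give

$$f(i)+f(j)=(\chi(i)+\chi(j))x\le(\chi(i\wedge j)+\chi(i\vee j))x\le f(i\wedge j)+f(i\vee j)\le f(i)+f(j).$$

Equality holds throughout. Hence $L^*$ is a sublattice, and every column with $x_e>0$ is modular on $L^*$. The tangent cone is thus a lattice polyhedron on $L^*$ with right-hand side zero.

A column $e$ that is not modular on $L^*$ has $x_e=c_e=0$, so its coordinate is nonnegative on the cone. By hypothesis it is split on $L$, and hence on $L^*$. Theorem 3 applies. ∎

**Comparison with [5].** Suppose that the characteristic is modular and that $(*)$ holds. Then each $i\in L$ is compatible with exactly one set. Each nonempty $L(S)$ is an intersection of lattice ideals and lattice filters, hence an interval. All its rows equal $\delta(S)$, so by $(*)$ it has only one element.

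Thus $i\mapsto S_i$ is an isomorphism from $L$ onto $\mathscr F$, and $g(S_i)=f(i)$. We recover both conclusions of [5]: the lattice is distributive and the polyhedron is an Edmonds-Giles polyhedron.

**Evaluating $g$.** The digraph $G$ is built without looking at $L$. In the general case, too, every nonempty $L(S)$ is an interval. Once the ideals and filters in (R1) and (R2) are given by their generators, one value of $g$ costs one minimization of $f$ over an interval of $L$. Such a minimization cannot be avoided, since a single all-one column already gives the constraint $x\le\min f$.

For a distributive lattice given by its poset of join-irreducible elements, this is ordinary submodular function minimization [8]. For a product of modular lattices $L_1,\dots,L_s$, it takes time polynomial in $\sum_h|L_h|$ by a theorem of Mizutani [11].

## 4 Lattice polyhedra that are not Edmonds-Giles polyhedra

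By Theorem 2, a non-split column has entries in $\{0,-1\}$ and requires a non-distributive lattice. Such a column need not prevent a reduction, since its nonzero rows may be redundant. We now show that it can.

### 4.1 One non-split column on a modular lattice

**Construction.** Let $M_4$ be the modular lattice with least element $0$, greatest element $1$ and four atoms $a_0,a_1,a_2,a_3$. Its rank function $r$ takes the values $0,1,2$ and is modular. Let

$$W=\{p_0,p_1,p_2,p_3,q_0,q_1,q_2,q_3\},\qquad L=M_4\times2^W.$$

The lattice $L$ is modular. For $S\subseteq W$ put

$$\lambda(S)=\bigvee\{a_i\mid1\le i\le3,\ p_i\in S\},\qquad\mu(S)=\bigwedge\{a_i\mid1\le i\le3,\ q_i\notin S\},$$

where the empty join is $0$ and the empty meet is $1$. Define

$$f(m,S)=r(m\vee\lambda(S))-r(m\wedge\mu(S))+2\cdot\mathbf 1[p_0\in S,\ m\not\succeq a_0]+2\cdot\mathbf 1[q_0\notin S,\ m\not\preceq a_0].$$

**Observation 4** *The function $f$ is nonnegative and submodular on $L$.*

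*Proof* Nonnegativity follows from $m\vee\lambda(S)\succeq m\succeq m\wedge\mu(S)$.

The map $\alpha(m,S)=m\vee\lambda(S)$ is monotone and preserves joins. Hence, for $i,j\in L$,

$$r(\alpha(i))+r(\alpha(j))=r(\alpha(i)\vee\alpha(j))+r(\alpha(i)\wedge\alpha(j))\ge r(\alpha(i\vee j))+r(\alpha(i\wedge j)).$$

Dually, $(m,S)\mapsto m\wedge\mu(S)$ is monotone and preserves meets, so its rank is supermodular.

Each of the last two terms is twice the indicator function of the complement of $I\cup F$, for a lattice ideal $I$ and a lattice filter $F$. If one of $i,j$ lies in $I\cup F$, then so does one of $i\wedge j$ and $i\vee j$. If both $i$ and $j$ lie in $I\cup F$, then so do both $i\wedge j$ and $i\vee j$. These terms are therefore submodular. ∎

Let $K$ be any orientation of the complete graph on $W$. Let $E$ consist of the arcs of $K$ and one further element $z$. For an arc $e$ of $K$ put $\chi((m,S),e)=\delta(S,e)$, and put $\chi((m,S),z)=-\mathbf 1[m=a_0]$.

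The arc columns are modular and satisfy (C1) and (C2). Column $z$ clearly satisfies (C1) and (C2). It satisfies (C3) because two incomparable elements of $M_4$ have meet $0$ and join $1$.

We impose the lower bound $0$ on coordinate $z$ and no other bounds, so (S) holds. For a vector $y$ on the arcs of $K$, let $\partial y\in\mathbb R^W$ be its vector of net outflows. The lattice polyhedron is

$$P=\{(y,t)\mid t\ge0,\ \ \partial y(S)-t\cdot\mathbf 1[m=a_0]\le f(m,S)\ \ \forall(m,S)\in L\}.$$

**Theorem 4** *The lattice polyhedron $P$ satisfies (S), its lattice is modular, and all but one of its columns are modular. It is not an Edmonds-Giles polyhedron on any digraph with arc set $E$, for any choice of bounds.*

*Proof* Suppose that $P=\mathbb P_{\rm EG}(G,\mathscr F,g)$ for some $G=(V,E)$ and some bounds. Assume that $\emptyset,V\in\mathscr F$ with value zero. After identifying vertices, we may also assume that any two vertices are separated by a member of $\mathscr F$. The indicator vectors of the members of $\mathscr F$ then span $\mathbb R^V$.

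*Step 1: the digraph.* The lineality space of $P$ consists of the vectors $(y,0)$ with $y$ a circulation in $K$. Every arc of $K$ lies in the support of a circulation, so it has no finite bound in the representation. Computing the same space from the representation, we find that $G-z$ and $K$ have the same circulations. In particular, they have the same cycle matroid.

By Whitney's theorem [15], a simple 3-connected graph is determined by its labelled cycle matroid, up to isolated vertices and the names of the vertices. We may therefore take $W\subseteq V$, with $G-z$ consisting of isolated vertices and a reorientation of $K$.

The circulations supported on a triangle show that either all three of its arcs are reversed or none is. Hence either all arcs of $K$ are reversed or none is. Reversing all arcs of $G$ and complementing all members of $\mathscr F$ does not change the polyhedron. So we may assume that no arc is reversed.

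*Step 2: the arc $z$.* Write $z=(u,v)$. Since $f\ge0$, we have $(0,t)\in P$ for all $t\ge0$. Thus $g\ge0$, the lower bound of $z$ is at most $0$, its upper bound is infinite, and $z$ leaves no member of $\mathscr F$. The last fact implies that

$$\tau(U)=\mathbf 1[u\in U]+\mathbf 1[v\in U]$$

is a lattice homomorphism from $\mathscr F$ to the chain $0<1<2$, and that $\delta(U,z)=-\mathbf 1[\tau(U)=1]$. By Observation 1, the function

$$\gamma(S,s)=\min\{g(U)\mid U\in\mathscr F,\ U\cap W=S,\ \tau(U)=s\}\in[0,+\infty]$$

is submodular on $2^W\times\{0,1,2\}$.

*Step 3: two identities.* Consider the four set functions

$$\varphi_0(S)=\min_{m}f(m,S),\qquad\varphi(S)=\min_{m\ne a_0}f(m,S),$$

$$\psi_0(S)=\min_{s}\gamma(S,s),\qquad\psi(S)=\min_{s\ne1}\gamma(S,s).$$

The sets $M_4\setminus\{a_0\}$ and $\{0,2\}$ are sublattices, so all four functions are submodular by Observation 1. They vanish at $\emptyset$ and $W$, because $f(0,\emptyset)=f(1,W)=0$ and $g(\emptyset)=g(V)=0$.

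The vector $\partial y$ ranges over all $w\in\mathbb R^W$ with $w(W)=0$. The two descriptions of $P$ therefore give

$$\mathbb B(\varphi_0)=\{\partial y\mid(y,0)\in P\}=\mathbb B(\psi_0),$$

$$\mathbb B(\varphi)=\{\partial y\mid(y,t)\in P\text{ for some }t\}=\mathbb B(\psi).$$

Hence $\psi_0=\varphi_0$ and $\psi=\varphi$.

*Step 4: the contradiction.* For $i=1,2,3$ let

$$S_i=\{p_i\}\cup\{q_j\mid0\le j\le3,\ j\ne i\}.$$

Then $\lambda(S_i)=\mu(S_i)=a_i$ and $f(a_i,S_i)=0$. So $\psi(S_i)=0$, which means that $\gamma(S_i,s_i)=0$ for some $s_i\in\{0,2\}$. Two of these three values agree, say $s_i=s_j=s$ with $i\neq j$. Since $\gamma$ is submodular and nonnegative,

$$\gamma(S_i\cup S_j,s)=\gamma(S_i\cap S_j,s)=0.$$

Put $X=(S_i\cup S_j)\setminus\{q_0\}$ and $Y=(S_i\cap S_j)\cup\{p_0\}$. Then $\lambda(X)=\mu(X)=1$ and $\lambda(Y)=\mu(Y)=0$, so

$$f(m,X)=2-r(m)+2\cdot\mathbf 1[m\not\preceq a_0],\qquad f(m,Y)=r(m)+2\cdot\mathbf 1[m\not\succeq a_0].$$

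Both expressions equal $1$ for $m=a_0$ and are at least $2$ for every other $m$. By Step 3,

$$\gamma(X,1)=\gamma(Y,1)=1,\qquad\gamma(X,0)\ge2,\qquad\gamma(Y,2)\ge2.$$

If $s=0$, submodularity gives

$$1=\gamma(S_i\cup S_j,0)+\gamma(X,1)\ge\gamma(X,0)+\gamma(S_i\cup S_j,1)\ge2.$$

If $s=2$, it gives

$$1=\gamma(S_i\cap S_j,2)+\gamma(Y,1)\ge\gamma(S_i\cap S_j,1)+\gamma(Y,2)\ge2.$$

Both are impossible. ∎

### 4.2 An exponential lower bound for covering polyhedra

One might still hope that every lattice polyhedron is an affine image of an Edmonds-Giles polyhedron with polynomially many arcs. We refute this by a counting argument, in the spirit of Rothvoß's lower bound for extended formulations [12].

We do not count the Edmonds-Giles polyhedra themselves, since they include all matroid polytopes and there are doubly exponentially many of those. Instead we count their tangent cones, of which there are far fewer.

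**Lemma 1** *At most $2^{4N^2}$ cones in $\mathbb R^N$ occur as tangent cones of Edmonds-Giles polyhedra with arcs $1,\dots,N$. Each of them is generated by vectors in $\{-1,0,1\}^N$.*

*Proof* Let $y\in\mathbb P_{\rm EG}(G,\mathscr F,g)$, where $\emptyset,V\in\mathscr F$ have value zero. The function $S\mapsto g(S)-\delta(S)y$ is nonnegative and submodular. So the sets that are tight at $y$ form a ring family containing $\emptyset$ and $V$.

For each tight set, record which of the $2N$ arc ends lie in it. This gives a ring family on $2N$ elements that contains the empty set and the whole set. Such a family is determined by the ordered pairs $(\xi,\eta)$ of distinct elements for which every member containing $\xi$ contains $\eta$. There are thus at most $2^{2N(2N-1)}$ such families.

The tangent cone $C$ is determined by this family and by the set of tight bounds, for which there are at most $2^{2N}$ choices. This proves the first assertion.

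The set $C\cap[-1,1]^N$ is an Edmonds-Giles polytope with integral data. Its vertices lie in $\{-1,0,1\}^N$ and generate $C$. ∎

**Construction.** We glue two covering systems on the same ground set between a new least row and a new greatest row, and then iterate. The gluing step was suggested by the cuts of abstract networks that do not come from digraphs, as discussed in [9].

Fix $k\ge1$ and $T\subseteq\{0,1\}^k$. Let

$$E=\{p_{h,s},\,q_{h,s}\mid1\le h\le k,\ s\in\{0,1\}\},\qquad n=|E|=4k.$$

For each binary word $w$ of length $|w|\le k$ we define a poset $L_w$.

- If $|w|=k$, then $L_w=\{w\}$ for $w\in T$, and $L_w=\emptyset$ otherwise.
- If $|w|<k$, take the disjoint union of $L_{w0}$ and $L_{w1}$, with no relations between them. Add a new least element $w^-$ and a new greatest element $w^+$.

Let $L$ be the poset of the empty word. By induction, $L$ is a lattice and each nonempty $L_w$ is an interval of $L$. Two incomparable elements lie in $L_{w0}$ and $L_{w1}$, respectively, for some $w$. Their meet is $w^-$ and their join is $w^+$. Chains in $L$ have at most $2k+1$ elements.

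Let $R(w)=\{p_{h,w_h},q_{h,w_h}\mid1\le h\le|w|\}$. We assign a set $X_i\subseteq E$ to each $i\in L$. For $w\in T$ let $X_w=R(w)$. For $|w|=h-1<k$ let

$$X_{w^-}=R(w)\cup\{p_{h,0},p_{h,1}\},\qquad X_{w^+}=R(w)\cup\{q_{h,0},q_{h,1}\}.$$

Finally, put

$$P_T=\{x\in[0,1]^E\mid x(X_i)\ge1\ \ \forall i\in L\}.$$

**Observation 5** *(a) $P_T$ is a lattice polyhedron of covering type, and it has dimension $n$.*

*(b) For $w\in\{0,1\}^k$, the inequality $x(R(w))\ge1$ is valid for $P_T$ if and only if $w\in T$.*

*(c) The indicator vector $x^*$ of $\{p_{1,0},q_{1,1}\}$ lies in $P_T$, and $x^*(R(w))=1$ for all $w\in\{0,1\}^k$.*

*Proof* (a) Take $\chi(i)=-\mathbf 1_{X_i}$ and $f\equiv-1$. Condition (C2) is trivial. For (C3) it suffices to consider $i\in L_{w0}$ and $j\in L_{w1}$. Then $X_i\supseteq R(w0)$ and $X_j\supseteq R(w1)$, so

$$\mathbf 1_{X_i}+\mathbf 1_{X_j}\ge\mathbf 1_{R(w0)}+\mathbf 1_{R(w1)}=\mathbf 1_{X_{w^-}}+\mathbf 1_{X_{w^+}}.$$

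For (C1), note that the rows containing $p_{h,s}$ form the union of the sets $\{w^-\}\cup L_{ws}$ over all $w$ of length $h-1$. Each of these sets is closed downward within the interval $L_w$. Elements of different intervals $L_w$ with $|w|=h-1$ are incomparable. This gives (C1) for $p_{h,s}$, and the argument for $q_{h,s}$ is dual.

Every $X_i$ has at least two elements. So $P_T$ contains all $0/1$-vectors with at most one zero, and it has dimension $n$.

(b) For $w\in T$ the inequality is one of the constraints. For $w\notin T$, no set $X_i$ is contained in $R(w)$. The indicator vector of $E\setminus R(w)$ then lies in $P_T$ and violates the inequality.

(c) Every $X_i$, and every $R(w)$ with $|w|=k$, contains exactly one of $p_{1,0}$ and $q_{1,1}$. ∎

By (b) and (c), the set $T$ can be recovered from the single tangent cone of $P_T$ at $x^*$.

**Theorem 5** *Let $k\ge1$ and $n=4k$. For all but at most $2^{(13/16)2^k}$ of the $2^{2^k}$ sets $T\subseteq\{0,1\}^k$, every Edmonds-Giles polyhedron that has the covering lattice polytope $P_T\subseteq[0,1]^n$ as an affine image has more than*

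$$\frac{2^{n/8}}{2\sqrt n}$$

*arcs.*

*Proof* Let $N=\lfloor2^{k/2}/(4\sqrt k)\rfloor$, which is the integer part of the stated bound. Call $T$ *small* if $P_T$ is an affine image of an Edmonds-Giles polyhedron with at most $N$ arcs. If $N<4k$, then no $T$ is small, by Observation 5(a). So assume that $N\ge4k$.

Let $T$ be small. After adding arcs with both bounds zero, we have $P_T=\{My+b\mid y\in Q\}$, where $Q$ is an Edmonds-Giles polyhedron with exactly $N$ arcs, $M\in\mathbb R^{n\times N}$ and $b\in\mathbb R^n$. Choose $y^*\in Q$ with $My^*+b=x^*$. Let $C$ be the tangent cone of $Q$ at $y^*$, and let $\Gamma=C\cap\{-1,0,1\}^N$.

By Observation 5(b) and (c), a word $w\in\{0,1\}^k$ lies in $T$ exactly when $\mathbf 1_{R(w)}^{\top}M(y-y^*)\ge0$ for all $y\in Q$. Since $\Gamma$ generates $C$ by Lemma 1,

$$w\in T\quad\Longleftrightarrow\quad\mathbf 1_{R(w)}^{\top}M\zeta\ge0\ \text{ for all }\zeta\in\Gamma.\tag{3}$$

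Now fix $C$. The expressions in (3), indexed by the pairs $(w,\zeta)$, are $\ell\le2^k3^N$ linear forms in the $D=4kN$ entries of $M$. The set $T$ is determined by which of these forms are nonnegative at $M$. We bound the number of such patterns.

Any $D+1$ of the forms satisfy a linear dependence with at least one positive coefficient. No $M$ makes the forms with positive coefficient negative and the others nonnegative. Hence no $D+1$ forms realize all $2^{D+1}$ patterns.

Sauer's lemma [13] states that a family of subsets of an $\ell$-set that shatters no set of size $D+1$ has at most $\sum_{i\le D}\binom{\ell}{i}$ members. The number of patterns is therefore at most

$$(\ell+1)^D\le2^{4kN(k+2N)}.$$

By Lemma 1 there are at most $2^{4N^2}$ choices for $C$. Using $4k\le N$, we obtain

$$4N^2+4kN(k+2N)\le13kN^2\le\tfrac{13}{16}\,2^k.$$

Thus at most $2^{(13/16)2^k}$ sets $T$ are small. ∎

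The bound is optimal up to the constant in the exponent. By Theorem 1, a lattice polytope with bounds $0\le x\le1$ and integral $f$ has at most $2^n$ vertices. It is therefore a linear image of the polytope of unit flows on at most $2^n$ parallel arcs, which is an Edmonds-Giles polyhedron. For such polytopes the worst-case number of arcs is $2^{\Theta(n)}$ in the covering case. In the packing case $n$ arcs always suffice, by Corollary 1.
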